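# Inductive Change of Horn Knowledge: A Dichotomy for Minimum-Change Formalisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gogic, Papadimitriou and Sideri (1998) sought a way of changing a Horn knowledge base that is *inductive*, so that reasoning stays efficient after many changes. Finding the known formalisms inadequate, they proposed recompiling the result of each change into Horn bounds. We determine which formalisms support efficient reasoning, either exactly or from the recompiled upper bound, among those that minimize the set of changed variables under a polynomial-time partial order extending inclusion. Unless P=NP, inference after a sequence of bounded Horn changes is polynomial *if and only if the minimization is global and the order has no ties*. In that case the exact result is Horn, and its size grows additively. Under global minimization, a single tie makes inference from the upper bound PSPACE-complete, although exact inference remains in $\mathrm{P}^{\mathrm{NP}}$. Under model-by-model update, inference is coNP-hard for every order, even when each change is a three-literal Horn clause. We also classify revision by unbounded Horn formulas for tie-free weighted distances, assuming a nonuniform exponential time hypothesis for the hardness direction.

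## 1. Introduction

Horn formulas have long served as a target for knowledge compilation, because deduction from them takes linear time (Dowling & Gallier, 1984). Selman and Kautz (1996) proposed replacing an arbitrary formula by its strongest Horn consequence, the *Horn envelope*, together with a weakest Horn formula implying it, a *Horn core*. This investment pays off for as long as the knowledge stays the same.

When the knowledge changes, one would like to alter its models as little as possible. The formalisms of Borgida (1985), Dalal (1988), Satoh (1988), Winslett (1988) and Forbus (1989) make this precise in five ways. Eiter and Gottlob (1992) showed that all five allow polynomial-time inference after one bounded Horn change to a Horn formula. But the result need not be Horn, so the argument cannot be repeated. Gogic, Papadimitriou and Sideri (1998), henceforth GPS, identified this failure to be *inductive* as the fundamental difficulty. Their remedy, *incremental recompilation*, takes a new envelope and core after every change. They implemented it for single Horn clauses in all of these formalisms but Winslett's, and hoped to extend it to that formalism and to all bounded changes.

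Later work has mostly followed two lines. One studies particular operations: the complexity of iterated revision (Liberatore, 1997), the size of revised formulas (Cadoli, Donini, Liberatore & Schaerf, 1999; Liberatore, 2000), and cores and envelopes of disjunctions of Horn formulas (Eiter & Makino, 2008). The other asks which rationality postulates can be met by operators that stay inside the Horn fragment (Creignou, Papini, Pichler & Woltran, 2014; Delgrande & Peppas, 2015; Creignou, Ktari & Papini, 2018). Here we ask: *for which notions of minimum change can Horn knowledge be maintained efficiently?*

We allow any polynomial-time partial order on sets of changed variables that prefers a set to its proper supersets. The order may be applied globally, model by model, or in the mixed manner of Borgida. For Horn changes of bounded size, and unless P=NP, *the tractable formalisms are exactly the global ones without ties* (Theorem 4). The boundary is the same for exact inference and for inference from the recompiled upper bound. On its tractable side the exact result is already a short Horn formula.

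An example shows the role of ties. Revise
$$(\neg u\vee\neg v)\wedge(u\to p)\wedge(v\to q)$$
by $u\wedge v$. Dalal and Satoh have no preference between changing $u$ and changing $v$, and obtain $u\wedge v\wedge(p\vee q)$. If changing $v$ is cheaper, the result is the Horn formula $u\wedge v\wedge p$. We show that any one tie can be used over and over to introduce disjunctions. Taking envelopes then supplies universal quantification, and inference becomes PSPACE-complete (Theorem 1). In Dalal's and Satoh's formalisms this happens as soon as the one formula $u\wedge v$ is admitted alongside the single Horn clauses that GPS handle in linear time. The approximation is then harder than the exact problem, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$. Van Horn and Mairson (2008) found a similar effect of approximation in control-flow analysis.

We also treat changes of unbounded size. For tie-free weighted distances, tractability is governed by the number of maximal solutions of a knapsack inequality; the lower bound assumes a nonuniform exponential time hypothesis (Theorem 5). Among orders that depend only on the relative positions of the variables in which two changes differ, only the two lexicographic ones are tractable, unless P=NP (Theorem 6).

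Breaking ties is itself an old idea. Lexicographic revision is an instance of the *choice revision* of Delgrande and Schaub (2003), and is computed by the same greedy satisfiability tests. Linear priorities also make syntactic revision of Horn bases tractable (Nebel, 1998). Our contribution is the classification, and in particular the proofs that the other formalisms in the class fail.

Some limits should be stated. A tie-free order treats the variables unequally, which may be inappropriate in an application. Our class excludes syntactic formalisms, and costs that depend on the direction in which a variable changes. The dichotomy concerns exact results and upper bounds; for cores we prove a narrower result (Theorem 2). Finally, our hardness results for bounded changes concern sequences, and do not decide the single-step conjecture of GPS.

## 2. Negative Results

The variables are $x_1,x_2,\ldots$, and the size of an instance includes the largest index $n$ that it uses. We identify an assignment with its set of true variables. We write $\mu(\Gamma)$ for the set of models of $\Gamma$, and $|\Gamma|$ for its number of literal occurrences. Initial formulas and changes are assumed satisfiable.

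A set of models is definable by a Horn formula iff it is closed under intersection. The models of the Horn envelope $\mathrm{env}(\Gamma)$ are the intersections of one or more models of $\Gamma$.

**Definition:** A *change order* is a strict partial order $\prec$ on finite sets of variables such that $d\subsetneq e$ implies $d\prec e$. We require it to be decidable in time polynomial in the largest index involved. A *tie* is a pair of distinct incomparable sets.

The *difference* of a pair of assignments $(m,m')$ is $m\triangle m'$. A pair is *minimal* in a set of pairs if no pair in the set has a $\prec$-smaller difference. A *formalism* consists of a change order and one of three ways of defining $\Gamma+\phi$.

1. *Global.* The models of $\Gamma+\phi$ are the second components of the minimal pairs in $\mu(\Gamma)\times\mu(\phi)$.
2. *Pointwise.* Take the second components of the minimal pairs in $\{m\}\times\mu(\phi)$, and form the union over $m\in\mu(\Gamma)$.
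3. *Hybrid.* Take $\Gamma\wedge\phi$ if it is satisfiable, and the pointwise result otherwise.

With inclusion as the order, these are the formalisms of Satoh, Winslett and Borgida, respectively. With cardinality, the first is Dalal's and the second is Forbus's; GPS use the hybrid version of the latter.

A minimal pair differs only on variables of $\phi$, since any other change can be undone. Also, a global formalism returns $\Gamma\wedge\phi$ whenever this is satisfiable.

Given a Horn formula $\Gamma_0$ and changes $\phi_1,\ldots,\phi_t$, put $\overline\Gamma_0=\Gamma_0$ and
$$\Gamma_i=\Gamma_{i-1}+\phi_i,\qquad \overline\Gamma_i=\mathrm{env}(\overline\Gamma_{i-1}+\phi_i).$$
The second sequence is the upper bound of GPS. Their lower bound $\underline\Gamma_i$ is defined in the same way, with a choice of Horn core in place of the envelope.

*Exact inference* asks, given $\Gamma_0,\phi_1,\ldots,\phi_t$ and a Horn clause, whether $\Gamma_t$ implies the clause. *Recompiled inference* asks the same about $\overline\Gamma_t$. Neither problem prescribes how intermediate results are represented. A change is *$k$-bounded* if it has at most $k$ variables.

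For pointwise change we can dispense with the order altogether. A *local rule* assigns to each clause $C=(x\wedge y\to z)$ on three distinct variables a nonempty set $U_C$ of satisfying assignments to these variables, computable in polynomial time. Updating by $C$ keeps the models that satisfy it. Every other model is replaced by the results of overwriting it with the members of $U_C$. Every pointwise formalism acts on such clauses by a local rule.

The next two theorems are proved in the Appendix.

**Theorem 1:** In every formalism, recompiled inference is in PSPACE, and exact inference with $k$-bounded changes is in $\mathrm{P}^{\mathrm{NP}}$ for each fixed $k$. Moreover:

(i) In a global formalism with a tie $d,e$, recompiled inference is PSPACE-complete and exact inference is coNP-hard, for $k$-bounded Horn changes with $k=\max(3,|d\cup e|)$.

(ii) Under every local rule, and hence in every pointwise formalism, both problems are coNP-hard for changes of the form $x\wedge y\to z$.

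(iii) In every hybrid formalism, both problems are coNP-hard for 4-bounded Horn changes.

(iv) Every formalism that is pointwise, hybrid, or global with a tie takes some pair of Horn formulas to a non-Horn result. □

Part (ii) includes single Horn clauses in Winslett's formalism, the case on which GPS placed particular hope. No other local rule for repairing a violated clause helps, even one tailored to the individual variables.

Cores are not unique, so one might expect a clever choice to keep the lower bound easy. There are, however, hard sequences that offer no choice.

**Theorem 2:** Consider a global formalism in which any two singletons are tied, such as Dalal's or Satoh's. Restrict attention to changes of the form $u\wedge v$, and to sequences in which every $\Gamma_i$ is Horn, so that $\underline\Gamma_i\equiv\Gamma_i\equiv\overline\Gamma_i$. Inference is still coNP-hard. Furthermore, there are such instances of size $s$ whose final result requires Horn formulas of size $2^{s^{\Omega(1)}}$, even with existentially quantified auxiliary variables. □

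## 3. Inductive Revision

It remains to consider global formalisms without ties. Now all minimal pairs have the same difference $d$, so the revision negates the variables of $d$ in $\Gamma$ and conjoins $\phi$. Negating variables usually destroys the Horn property. But look again at the example of the introduction, with $d=\{v\}$. Every minimal pair changes $v$ from false to true. We can therefore substitute "false" for $v$ in the old formula and assert $v$ in the new one. The same is true in general.

**Theorem 3:** In a global formalism without ties, let $\Gamma$ and $\phi$ be Horn. There is an assignment $\sigma$ to a set $d$ of variables of $\phi$ such that
$$\Gamma+\phi\;\equiv\;\Gamma|_\sigma\wedge\sigma^{\mathrm{op}}\wedge\phi .$$
Here $\Gamma|_\sigma$ results from substituting $\sigma$ in $\Gamma$, and $\sigma^{\mathrm{op}}$ consists of unit clauses giving the variables of $d$ the opposite values. This is a Horn formula of size at most $|\Gamma|+2|\phi|$. If $\phi$ is $k$-bounded, it can be computed with $2^k$ Horn satisfiability tests and at most $2^k$ comparisons.

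**Proof:** Call a set $e$ *feasible* if some pair in $\mu(\Gamma)\times\mu(\phi)$ has its difference contained in $e$. To test this, replace the variables of $e$ in $\Gamma$ by fresh copies, conjoin $\phi$, and test the resulting Horn formula for satisfiability.

Let $d$ be the least feasible set. It consists of variables of $\phi$, and the minimal pairs are exactly those with difference $d$. No proper subset of $d$ is feasible.

Suppose that $(m_1,m_1')$ and $(m_2,m_2')$ are minimal pairs, and that $m_1$ and $m_2$ disagree on some $x\in d$. Then $m_1'$ and $m_2'$ also disagree on $x$. Since $\Gamma$ and $\phi$ are Horn,
$$(m_1\cap m_2,\;m_1'\cap m_2')\in\mu(\Gamma)\times\mu(\phi).$$
The components of this pair agree outside $d$, and both make $x$ false. Thus $d\setminus\{x\}$ is feasible, a contradiction.

Hence all minimal pairs start from the same assignment $\sigma$ on $d$, which can be read from the feasibility test for $d$. An assignment is the second component of a minimal pair iff it satisfies $\phi$, is opposite to $\sigma$ on $d$, and satisfies $\Gamma$ when overwritten by $\sigma$. This is the stated formula. Substitution does not lengthen $\Gamma$, and $|d|\le|\phi|$. □

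After $t$ revisions the formula has size at most $|\Gamma_0|+2\sum_i|\phi_i|$, with no auxiliary variables. The operator also satisfies the standard revision postulates. Indeed, ranking assignments by their least difference from a model of $\Gamma$ gives a total preorder whose least elements are the models of $\Gamma$, so the representation theorem of Katsuno and Mendelzon (1991) applies.

Theorems 1 and 3 together give the main result.

**Theorem 4:** For every formalism, (a) and (b) below are equivalent. If P≠NP, all four conditions are equivalent.

(a) The formalism is global and has no ties.

(b) $\Gamma+\phi$ is Horn whenever $\Gamma$ and $\phi$ are.

(c) For each $k$, exact inference with $k$-bounded Horn changes is in P.

(d) For each $k$, recompiled inference with $k$-bounded Horn changes is in P. □

## 4. Discussion

The formula of Theorem 3 is short even when $\phi$ is unbounded. The remaining difficulty is to find $d$. We determine when this is possible for the weighted generalizations of Dalal's formalism.

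**Definition:** A *weighted formalism* is a global one in which $d\prec e$ iff $w(d)<w(e)$. Here $w(d)=\sum_{x_i\in d}w_i$, and $w_i$ is a positive integer computable in time polynomial in $i$. Its *width* $W(n)$ is the maximum, over thresholds $T$, of the number of inclusion-maximal subsets of $\{x_1,\ldots,x_n\}$ of weight at most $T$.

Such a formalism is tie-free iff its weights have distinct subset sums. By counting, polynomially bounded weights always have a tie, and so fall under Theorem 1(i).

We use the following nonuniform version of the exponential time hypothesis (Impagliazzo & Paturi, 2001): there is a $\delta>0$ such that, for all sufficiently large $\ell$, deciding 3SAT on $\ell$ variables requires circuits of size at least $2^{\delta\ell}$.

**Theorem 5:** Consider a tie-free weighted formalism, with Horn changes of arbitrary size.

(i) The formula of Theorem 3 can be computed in time polynomial in $W(n)$ and the size of the instance. Thus, if $W$ is polynomially bounded, exact inference is in P.

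(ii) If $W$ is not polynomially bounded and the above hypothesis holds, exact inference is not in P, even for one revision.

**Proof of (i):** Supersets of feasible sets are feasible. Hence some feasible set has weight at most $T$ iff one of the maximal sets of weight at most $T$ is feasible. If we can list these sets, binary search finds the least such $T$, and with it $d$.

Maximal knapsack solutions are known to be efficiently enumerable (Lawler, Lenstra & Rinnooy Kan, 1980). Here is a direct method. Accept or reject variables from heaviest to lightest. A partial decision of accepted weight $a\le T$ extends to a maximal set iff nothing has been rejected, or
$$a+w(\text{undecided variables})+w(\text{last rejected variable})>T.$$
Necessity is clear. For sufficiency, complete the set greedily. If some later variable does not fit, neither does any variable rejected earlier. If all later variables fit, the inequality gives maximality. Backtracking with this test lists the maximal sets in polynomial time each. □

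Part (ii) is proved in the Appendix.

### 4.1 The Choice of a Change Order

The two *lexicographic* orders compare $d$ and $e$ at the first, respectively the last, variable of $d\triangle e$, and prefer the set that omits it. For these orders one can find $d$ greedily. Start with all variables of $\phi$, visit them in decreasing importance, and drop each one if the set stays feasible. This takes one Horn satisfiability test per variable of $\phi$.

These orders are singled out by a regularity that inclusion and cardinality also have. The argument is in the spirit of axiomatizations of lexicographic preference (Fishburn, 1975).

**Definition:** A change order is *uniform* if whether $d\prec e$ depends only on the left-to-right pattern formed by the elements of $d\setminus e$ and $e\setminus d$.

**Theorem 6:** Unless P=NP, a formalism with a uniform order has polynomial-time exact inference for arbitrary Horn changes iff it is global and its order is lexicographic.

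**Proof:** Sufficiency was just shown. For necessity, Theorem 1 lets us assume that the formalism is global and tie-free. We show that its order is lexicographic or always prefers smaller cardinality.

Comparisons on disjoint variables can be added. If $d\prec e$ and $d'\prec e'$, with $d\cup e$ disjoint from $d'\cup e'$, then
$$d\cup d'\prec e\cup d'\prec e\cup e'.$$
Reversing all patterns if necessary, assume that $\{x_2\}\prec\{x_1\}$.

Suppose first that $\{x_2,x_3\}\prec\{x_1\}$. Replacing the last variable of a set by two later ones then makes it cheaper. By induction, a variable is more expensive than any set of later variables. If the first variable $x$ of $d\triangle e$ is in $e$, we get $d\setminus e\prec\{x\}\preceq e\setminus d$. The order is lexicographic.

Otherwise $\{x_1\}\prec\{x_2,x_3\}$. By addition, any $r\ge1$ variables are cheaper than any $2r$ later ones. We claim that they are also cheaper than any $r+1$ later ones. If not, adding comparisons of singletons shows that $s$ variables are more expensive than $s+1$ later ones, for all $s\ge r$. Chaining these comparisons from $r$ to $2r$ gives a contradiction.

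Now let $d,e$ be disjoint, with $1\le|d|=r<|e|$. After shifting both to the right, choose a set $A$ of $r$ variables before them and a set $B$ of $r+1$ variables after them. Then $d\prec A\prec B\prec e$. The case $d=\emptyset$ is immediate, and common elements cancel. So smaller cardinality is always preferred.

In that case the hitting-set argument of GPS applies. Revise $x_1\wedge\cdots\wedge x_n$ by the clauses $\neg x_i\vee\neg x_j$ for the edges of a graph. The result has one model, whose false variables form a minimum vertex cover. It can be recovered by $n$ literal queries. □

### 4.2 Non-Horn Changes

GPS also envisaged bounded changes that are not Horn. For these, the complexity of their upper bound is the same in all five classical formalisms (see the Appendix).

**Theorem 7:** When the changes are arbitrary clauses of at most three literals, recompiled inference is PSPACE-complete in every global or hybrid formalism, and in the pointwise formalisms of Winslett and Forbus. □

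### 4.3 Open Problems

Theorem 5 uses the weights both to search for a threshold and to express that threshold by a Horn formula. We do not know the corresponding classification for arbitrary tie-free orders. It would also be useful to classify formalisms in which making a variable true and making it false have different costs.

For lower bounds, Theorem 2 uses a new tie at each step. Which formalisms with few ties allow some choice of cores to be maintained in polynomial time?

## Appendix

We use two facts throughout.

- A formula and its envelope imply the same Horn clauses. Equivalently, taking an envelope does not affect whether a conjunction of literals *with at most one negative literal* has a model.
- An implied Horn clause stays implied after a change that mentions none of its variables, whether or not an envelope is taken.

Our reductions share an encoding. Let $\psi$ be a 3CNF formula on $\xi_1,\ldots,\xi_\ell$. Introduce variables $p_j^0,p_j^1$, where $p_j^c$ records that $\xi_j=c$. For a partial assignment $\alpha$, let $P(\alpha)$ be the conjunction of the variables recording it.

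Let $\Delta_\psi$ contain the clauses $\neg p_j^0\vee\neg p_j^1$ and, for each clause of $\psi$, the negative clause forbidding the records that falsify it. The all-false assignment satisfies $\Delta_\psi$. For a total assignment $\alpha$, the formula $\Delta_\psi\wedge P(\alpha)$ is satisfiable iff $\alpha$ satisfies $\psi$.

### Proof of Theorem 1

*Upper bounds.* An assignment $m$ satisfies $\overline\Gamma_i$ iff there are models of $\overline\Gamma_{i-1}+\phi_i$ containing $m$, and their intersection is $m$. We can check this, including the minimality of pairs, by cycling through assignments and recursively testing membership in $\mu(\overline\Gamma_{i-1})$. The recursion has depth $t$ and uses polynomial space per level.

For exact inference, a $k$-bounded step applies a relation between old and new values of the variables of $\phi_i$. This relation is determined by which of their at most $2^k$ value patterns occur in $\Gamma_{i-1}$. Once the earlier relations are known, each occurrence question is in NP: guess one assignment per step. One further NP question answers the query.

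*Part* (i). We first study conjunction followed by recompilation. Given $Q_1\xi_1\cdots Q_\ell\xi_\ell\,\psi$, take a new variable $g$. Form a sequence of clauses in stages $j=\ell,\ldots,1$. Stage $j$ begins with
$$C_j=\neg g\vee p_j^0\vee p_j^1 .$$
If $Q_j=\forall$, it continues with $\neg g\vee\neg p_j^0$ and $\neg g\vee\neg p_j^1$.

**Claim 1:** Start with $\Delta_\psi$ and conjoin these clauses in order, taking the envelope after each. The result implies $\neg g$ iff the quantified formula is false. If all quantifiers are existential, the same holds without envelopes.

*Proof:* The last statement follows directly from the encoding. For the first, we show the following invariant. After stages $\ell,\ldots,j+1$, and for each assignment $\alpha$ to $\xi_1,\ldots,\xi_j$, the current formula is consistent with $g\wedge P(\alpha)$ iff the remaining quantified formula is true at $\alpha$. This holds for $j=\ell$.

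Let $\Delta$ be the formula before stage $j$, and let $\Delta'=\mathrm{env}(\Delta\wedge C_j)$. Put $R=g\wedge P(\alpha)$, where $\alpha$ assigns $\xi_1,\ldots,\xi_{j-1}$. Then $\Delta'$ is consistent with $R$ iff $\Delta$ is consistent with $R\wedge p_j^0$ or with $R\wedge p_j^1$. This settles an existential stage.

The two further clauses of a universal stage are Horn. So its result is consistent with $R$ iff $\Delta'$ is consistent with $R\wedge\neg p_j^0\wedge\neg p_j^1$. By closure under intersection, this holds iff $\Delta'$ is consistent with each of $R\wedge\neg p_j^0$ and $R\wedge\neg p_j^1$ separately.

Each of these has one negative literal, so we may replace $\Delta'$ by $\Delta\wedge C_j$. Since $\Delta$ implies $\neg p_j^0\vee\neg p_j^1$, the condition says that $\Delta$ is consistent with $R\wedge p_j^1$ and also with $R\wedge p_j^0$. This is the invariant. □

The all-false assignment satisfies every formula in this process. We now simulate the process by Horn revisions.

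Let $d,e$ be the tie, put $D=d\cup e$, and choose the variables of Claim 1 outside $D$. Neither set contains the other, so there are $u\in e\setminus d$ and $v\in d\setminus e$. Let $A$ be the conjunction of the variables in $D$. Let $B$ be a Horn formula on $D$ whose models are $e\setminus d$, $d\setminus e$ and $\emptyset$.

**Claim 2:** Let $\Delta$ be a formula on variables outside $D$, satisfied by the all-false assignment, and let $C=\neg g\vee p\vee q$, with $g,p,q\notin D$. The four revisions
$$B,\qquad g\wedge u\to p,\qquad g\wedge v\to q,\qquad A$$
take $A\wedge\Delta$ to $A\wedge\Delta\wedge C$. If $\Delta$ is Horn and an envelope is taken after each revision, the result is $A\wedge\mathrm{env}(\Delta\wedge C)$.

*Proof:* In the first revision, the possible differences on $D$ are $d$, $e$ and $D$. Exactly the first two are minimal. Thus each model of $\Delta$ is combined with the patterns $e\setminus d$ and $d\setminus e$. For Horn $\Delta$, taking the envelope just adds the pattern $\emptyset$.

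The next two revisions are consistent with the current formula, and are conjoined. They impose $g\to p$ on the first pattern and $g\to q$ on the second. Both patterns still occur, with all other variables false.

In the last revision the minimal differences are therefore again $d$ and $e$. The first two patterns are reset to $D$, while the pattern $\emptyset$, if present, contributes nothing. We obtain $A\wedge\Delta\wedge((g\to p)\vee(g\to q))$, which is $A\wedge\Delta\wedge C$. Its envelope is as stated. □

Start with $A\wedge\Delta_\psi$. Simulate each $C_j$ by Claim 2, and revise directly by the other clauses of Claim 1, which are Horn and consistent with the current formula. Both hardness statements follow. For the tie $\{v\},\{u\}$ we have $B=\neg u\vee\neg v$ and $A=u\wedge v$, so $A$ is the only change that is not a single clause.

*Part* (ii). A clause $x\wedge y\to z$ has one violating assignment. Call one of its variables *movable* if some member of $U_C$ differs from that assignment on the variable. Every clause has a movable variable.

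A triple $(a,y,b)$ of distinct variables is a *1-link* if $b$ is movable in $a\wedge y\to b$. It is a *0-link* if $b$ is movable in $b\wedge y\to a$. Every clause gives a link of one of the two kinds, and a link together with its kind determines the clause.

For $\varepsilon\in\{0,1\}$, write $[a]$ for the literal saying that $a$ has value $\varepsilon$. The clause of an $\varepsilon$-link is violated exactly when $[a]\wedge y\wedge\neg[b]$ holds, and one of its repairs makes $[b]$ true.

**Claim 3:** Given $\ell$, we can find in polynomial time a value $\varepsilon$ and distinct variables $s_0,\ldots,s_\ell$ and $p_j^c$, for $1\le j\le\ell$ and $c\in\{0,1\}$, such that every $(s_{j-1},p_j^c,s_j)$ is an $\varepsilon$-link.

*Proof:* Put $K=3\ell+1$ and $M=4K+2$, and consider $\ell^2M$ consecutive variables. On them define a digraph $G_\varepsilon$, with an edge $a\to b$ if at least $K$ of these variables $y$ make $(a,y,b)$ an $\varepsilon$-link. It suffices to find a simple path with $\ell$ edges in $G_0$ or $G_1$. Each edge has at least $2\ell$ witnesses outside the path, so the $p_j^c$ can then be chosen greedily.

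We use the argument of Roy (1967) and Gallai (1968). Greedily choose a maximal acyclic set of edges in each $G_\varepsilon$. Label each vertex by the length of the longest path of chosen edges ending there. The endpoints of any edge of $G_\varepsilon$ get different labels, since either the edge is chosen or a chosen path runs in the opposite direction.

If some label reaches $\ell$, we have the path. Otherwise some set $I$ of $M$ vertices has a common pair of labels, and neither digraph has an edge inside $I$. The number of clauses $x\wedge y\to z$ on $I$ is
$$M(M-1)(M-2)/2=2KM(M-1).$$
So $I$ carries at least this many links, counted with their kinds. But each of the $2M(M-1)$ choices of $(\varepsilon,a,b)$ accounts for fewer than $K$ links, a contradiction. □

Given $\psi$, start with
$$\Delta_\psi\wedge[s_0]\wedge\neg[s_1]\wedge\cdots\wedge\neg[s_\ell].$$
In stage $j=1,\ldots,\ell$, update by the clause of the link through $p_j^0$, and then by that of the link through $p_j^1$.

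**Claim 4:** After stage $j$, and for each assignment $\alpha$ to $\xi_{j+1},\ldots,\xi_\ell$, the current formula is consistent with $[s_j]\wedge P(\alpha)$ iff $\alpha$ extends to a satisfying assignment of $\psi$. This holds with or without envelopes.

*Proof:* Consider an update by the clause of a link $(a,y,b)$, and a conjunction $P$ of variables outside the link. The description of violations and repairs gives two facts.

1. $P\wedge[b]$ has a model afterwards iff $P\wedge[b]$ or $P\wedge y\wedge[a]$ had one before.
2. If $P\wedge[a]$ has a model afterwards, it had one before.

These conjunctions have at most one negative literal, so envelopes affect neither fact.

The claim holds for $j=0$. Before stage $j$, the current formula implies $\neg[s_j]$ and $\neg p_j^0\vee\neg p_j^1$. Put $P=P(\alpha)$. By the first fact, applied twice, $P\wedge[s_j]$ has a model after the stage iff one of the following holds:

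- $P\wedge p_j^0\wedge[s_{j-1}]$ has a model before the stage;
- $P\wedge p_j^1\wedge[s_{j-1}]$ has a model between its two updates.

By the second fact, the latter conjunction has a model between the updates only if it had one before the stage. Conversely, such an earlier model makes $p_j^0$ false, and survives the first update. The induction hypothesis now gives the claim. □

Thus the final formula implies $\neg[s_\ell]$ iff $\psi$ is unsatisfiable.

*Part* (iii). Reserve the variable $r=x_1$, initially false, and replace each update $C$ by the two changes $C\wedge r$ and $\neg r$. Each contradicts the current formula, and is therefore applied pointwise. Together they leave every model of $C$ unchanged, and repair the other models in a way that depends only on $C$. So they implement a local rule on the remaining variables. The second change only resets a constant variable, and commutes with taking the envelope. Part (ii) applies.

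*Part* (iv). For a global formalism with a tie, $A+B$ has the models $e\setminus d$ and $d\setminus e$, but not their intersection.

For a pointwise formalism, update $(x\leftrightarrow x')\wedge(y\leftrightarrow y')$ by $\neg x\vee\neg y$. The models $\emptyset$, $\{x,x'\}$ and $\{y,y'\}$ stay. The fourth is replaced by models containing $x'$ and $y'$, one of which lacks, say, $x$. Its intersection with $\{x,x'\}$ is $\{x'\}$, which is not a model. For a hybrid formalism, conjoin $\neg r$ to the formula and $r$ to the change. □

### Proof of Theorem 2

Obtain $\Gamma_0$ from $\Delta_\psi$ by adding a literal $\neg z_C$ to the negative clause representing each clause $C$ of $\psi$. The $z_C$ are new *selector* variables. Revise by $p_j^0\wedge p_j^1$, for $j=1,\ldots,\ell$.

We claim that after $j$ steps both variables of each processed pair are true, and that the possible sets $m$ of other true variables are those for which
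$$m\cup\{p_1^{\alpha_1},\ldots,p_j^{\alpha_j}\}\in\mu(\Gamma_0)\quad\text{for some }\alpha\in\{0,1\}^j.$$
For $j<\ell$ this family contains $\{p_{j+1}^0\}$ and $\{p_{j+1}^1\}$, and no set containing both. The minimal differences at the next step are therefore these two tied singletons, and the claim follows by induction.

The family is closed under subsets, since $\Gamma_0$ has only negative clauses. Hence each $\Gamma_j$ is Horn. At the end, a set of selectors is contained in a model iff the corresponding clauses are simultaneously satisfiable. The query $\bigvee_C\neg z_C$ gives coNP-hardness.

For the size bound, let $\psi$ contain all nontautological clauses of one to three literals on $\ell$ variables. The instance has size $O(\ell^3)$. Suppose that a Horn formula $H$, with auxiliary variables, represents $\Gamma_\ell$. Unrolling forward chaining gives a monotone circuit of size polynomial in $|H|$ that tells whether a set of selectors is inconsistent with $H$. This circuit recognizes the unsatisfiable sets of clauses.

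A parity constraint on three variables is a conjunction of at most four clauses. We thus obtain a monotone circuit recognizing the unsatisfiable sets of three-variable parity constraints on $\ell$ variables. Göös, Kamath, Robere and Sokolov (2019) proved that such circuits require size $2^{\ell^{\Omega(1)}}$. □

### Proof of Theorem 5(ii)

We use a theorem of Beimel and Weinreb (2006): every threshold function with positive weights on $n$ variables has a monotone circuit of size polynomial in $n$. We combine it with a weighted version of Berkowitz's (1982) method of simulating negation on a slice of the cube.

Fix $n$ with $W(n)>4$. Choose $T$ so that the family $\mathcal M$ of maximal sets of weight at most $T$ has $W(n)$ members. Let $\ell$ be the largest integer with $4^\ell<W(n)$.

**Claim 5:** Some affine map $h:\mathbb F_2^n\to\mathbb F_2^\ell$ maps $\mathcal M$ onto $\mathbb F_2^\ell$.

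*Proof:* The values of a uniformly random affine map are uniform and pairwise independent. By Chebyshev's inequality, a given target is missed with probability at most $2^\ell/W(n)$. The probability that any target is missed is thus less than one. □

For $d\subseteq\{x_1,\ldots,x_n\}$, let $\theta(d)$ say that $w(d)>T$. Let $a_i(d)$ say that $x_i\in d$, and put $b_i(d)=\theta(d\cup\{x_i\})$. These functions have monotone circuits of polynomial size. If $w(d)\le T$, then $a_i$ and $b_i$ are never both true. Moreover, such a $d$ is in $\mathcal M$ iff one of the two is true for every $i$. On $\mathcal M$, therefore, $b_i=\neg a_i$.

Given a 3CNF formula $\psi$ on $\ell$ variables, take a circuit for $\psi\circ h$ and push its negations to the inputs. This gives a monotone circuit $E(a,b)$ of size polynomial in $n$, with $E(a,\neg a)=\psi(h(a))$. Define the monotone circuit
$$F=\theta\;\vee\;\Big(E(a,b)\wedge\bigwedge_i(a_i\vee b_i)\Big).$$
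By Claim 5, $F$ accepts a set of weight at most $T$ iff $\psi$ is satisfiable. It always accepts the full set, whose weight exceeds $T$.

Interchange AND with OR, and 0 with 1, in $F$. This gives a monotone circuit for $F^*(x)=\neg F(\neg x)$. Introduce a new variable for each gate. Let $\phi$ consist of the Horn implications that force a gate to be true when its inputs make it true, together with the negation of the output. An assignment to $x_1,\ldots,x_n$ extends to a model of $\phi$ iff $F^*$ rejects it, that is, iff $F$ accepts its set of false variables.

Revise $x_1\wedge\cdots\wedge x_n$ by $\phi$. The gate variables are unconstrained in the old formula, so they need not change. The least difference is thus the lightest set accepted by $F$. We can recover it by $n$ literal queries and compare its weight with $T$.

A polynomial-time inference algorithm would therefore give circuits of size $n^{c_0}$ for 3SAT on $\ell$ variables, for a fixed $c_0$. Here $T$, $h$ and the circuit for $\theta$ are built in. For every $c$ there are infinitely many $n$ with $W(n)>n^c$. For these, $\ell\ge(c/2)\log_2n-1$, so $\ell$ tends to infinity and the circuits have size at most $2^{2c_0(\ell+1)/c}$. Taking $c>4c_0/\delta$ contradicts the hypothesis. □

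### Proof of Theorem 7

Membership was shown in Theorem 1. In a global or hybrid formalism, all clauses of Claim 1 are consistent with the current formula and are simply conjoined. This gives hardness.

The formalisms of Winslett and Forbus repair a violated clause by flipping any one of its variables. Given a quantified formula, introduce variables $g_j,r_j^0,r_j^1$, and start with
$$\Delta_\psi\wedge\bigwedge_j(\neg g_j\wedge r_j^0\wedge r_j^1).$$
For $j=\ell,\ldots,1$, apply the following updates in order:

- If $Q_j=\exists$: the clauses $p_j^0\to g_j$ and $p_j^1\to g_j$.
- If $Q_j=\forall$: the clauses $\neg p_j^0\vee\neg r_j^0$, $\;\neg p_j^1\vee\neg r_j^1$, and $r_j^0\vee r_j^1\vee g_j$.

We prove the invariant of Claim 1, with $g$ replaced by the conjunction of the $g_i$ of the completed stages. Fix an assignment $\alpha$ to $\xi_1,\ldots,\xi_{j-1}$, and consider only the models of $P(\alpha)\wedge g_{j+1}\wedge\cdots\wedge g_\ell$. They evolve independently of the other models during stage $j$. Indeed, the stage touches no variable of this conjunction, and an intersection satisfies it iff all the intersected models do.

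Before the stage, all these models have $g_j$ false, both $r_j^c$ true, and at most one $p_j^c$ true. Call $c$ *available* if one of them has $p_j^c$ true.

In an existential stage, an available $c$ gives a model in which the corresponding update can make $g_j$ true, and it then stays true. If neither value is available, nothing changes.

In a universal stage, the first two updates produce a model with $r_j^c$ false iff $c$ is available. The recompiled bound is closed under intersection, so it has a model with both false iff both values are available. Exactly in that case can the third update make $g_j$ true.

The invariant follows. The final bound implies $\neg g_1\vee\cdots\vee\neg g_\ell$ iff the quantified formula is false. □
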